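# CurlPnP: Consistent and Efficient Pose Estimation from a Noisy Map without Knowing the Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Existing consistent solvers for the Perspective-n-Point (PnP) problem subtract an estimate of their own bias, so they need either an exact 3D map or the error covariance of every map point. We show that neither is needed. Let each map point have its own unknown zero-mean error distribution, and each image point its own unknown isotropic one. The bias of the linear projection equations is then a gradient field on the image plane, and testing the equations against divergence-free fields removes it exactly. This gives a closed-form solver, *CurlPnP*, which is $\sqrt n$-consistent outside an explicit class of critical scenes and estimates no noise variance. We determine the exact information bound of this model and attain it with one Gauss-Newton (GN) step, in $O(n)$ total time. Finally, we prove that isotropy cannot be weakened to zero mean. Without it, even data generated with Gaussian noise are explained exactly by a camera at any position near the true one.

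## I. Introduction

The PnP problem asks for the rotation and translation of a calibrated camera from $n$ matches between 3D points and pixels. It localizes each new frame in visual odometry, SLAM and structure from motion, where one image often supplies thousands of matches.

Zeng et al. [1] argued that with so many points a solver should be *consistent*: its error should vanish as $n$ grows. Their solver, CPnP, assumes exact 3D points and i.i.d. Gaussian pixel noise. It estimates the noise variance and subtracts the resulting bias.

In practice the map is noisy too. Its errors are elongated and vary greatly between points, and pixel accuracy varies with the feature. The follow-up [2] restores consistency for a noisy map when the covariance of every map point is supplied. These covariances cannot be estimated from one measurement per point, so they must come from a sensor model, and errors in that model return as bias.

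In this paper we ask whether the pose can be recovered when no noise distribution or variance is known on either side, and how accurately. Our contributions are three-fold:

(*i*) We give a closed-form consistent solver for arbitrary zero-mean map errors and arbitrary isotropic image errors, both point-dependent (Theorem 1).

(*ii*) We prove that its equations exhaust the unbiased equations of the model. This yields the exact information bound, which our $O(n)$ estimator attains (Theorems 2 and 3).

(*iii*) We prove that if the image errors are only known to have mean zero, no coordinate of the camera position can be estimated consistently (Theorem 4).

## II. Related Works

Solvers such as EPnP [3], DLS [4] and the certifiable PnP* [5] treat the 3D points as exact. MLPnP [6] uses given image covariances. EPnPU [7], SteinPnP [8] and the general HEIV method [9] use given covariances for both kinds of measurement.

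Consistency in geometric estimation has mostly been obtained by subtracting noise moments. Examples are [1], [2] for PnP, [10], [11] for two views, and [12] for algebraic sets. These methods need covariances that are known, or known up to a common factor. The estimator of [11] reaches the Cramér-Rao bound after one GN step when a single image has i.i.d. Gaussian noise. We know of no earlier consistency theorem or information bound for PnP with unknown point-dependent noise on both sides.

For linear errors-in-variables regression, identifiability was studied by Reiersøl [13], and unknown heteroscedastic errors are treated in [14]. Stein's identity [15] expresses the correlation between Gaussian noise and a vector field as a divergence. Making that divergence vanish is an established device in signal recovery [16], [17]. We apply it to the instruments of the projection equations and prove that it loses no information in our model.

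Our efficiency analysis uses the estimating-function view of semiparametric models [18], optimal weighting of a growing set of moments [19], and the local asymptotic minimax theorem [20].

## III. Problem Formulation

**Notations:** A superscript $o$ marks a true value, and $\tilde x=[x^\top\ 1]^\top$. For a function $h$ on the image plane, $\nabla^\perp h=[-\partial_2h\ \ \partial_1h]^\top$. This field is divergence-free, and $h$ is called its stream function. Divergence and curl are taken in the sense of distributions. The matrix $s^\wedge$ represents the cross product with $s\in\mathbb R^3$. The letter $C$ denotes positive constants, and $\tilde O_p$ is $O_p$ up to a power of $\log n$.

The camera matrix is $P=K[R\ t]$, with known intrinsic matrix $K$ and unknown pose $(R,t)\in{\rm SO}(3)\times\mathbb R^3$. The true points satisfy
$$P^o\tilde p_i^o=z_i\tilde q_i^o,\qquad z_i>0,$$
where $p_i^o\in\mathbb R^3$ and $q_i^o\in\mathbb R^2$. We observe
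$$p_i=p_i^o+e_i,\qquad q_i=q_i^o+\epsilon_i,\qquad i=1,\dots,n .$$

**Assumption 1.** The points satisfy $\|\tilde p_i^o\|\le B$. The image errors $\epsilon_i$ are independent of one another and of $(e_1,\dots,e_n)$, and each has a rotation-invariant distribution. The map errors have mean zero, and their joint $3n\times3n$ covariance is at most $\tau^2I$.

All these distributions are unknown and may change with $i$. Map errors may be anisotropic and correlated between points. Image errors need have no moments. The model of [1] is the case $e_i=0$, $\epsilon_i\sim\mathcal N(0,\sigma^2I)$.

For limit theorems we use a *random scene*, in which the pairs $(p_i,q_i)$ are i.i.d. copies of the following pair $(p,q)$. A hidden label $\xi$, with unknown distribution, determines a point $p^o$ in a bounded set and two noise distributions. Given $\xi$, the errors $e$ and $\epsilon$ are independent, $e$ has mean zero, and $\epsilon$ is rotation invariant. We require $\mathbb E\|p\|^4<\infty$.

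## IV. Divergence-Free Instruments: A Consistent and Efficient Pose Estimate

We first construct linear equations with no bias and solve them in closed form. We then describe the scenes for which they determine the camera, and refine the solution by one GN step.

### A. Unbiased Measurement Equations

Put $\Pi(q)=[I_2\ \ {-q}]$. The usual algebraic residual is $r(p,q;P)=\Pi(q)P\tilde p$. At the true camera,
$$r(p_i,q_i;P^o)=-z_i\epsilon_i+\Pi(q_i)KR^oe_i. \tag{1}$$

Least squares multiplies this residual by functions of $p_i$ and $q_i$, which are correlated with both terms. A multiplier $v(q_i)$ that depends only on the pixel is uncorrelated with the second term. For Gaussian noise, Stein's identity shows that the first term contributes $-z_i\sigma_i^2\,\mathbb E\,{\rm div}\,v(q_i)$. This suggests the following lemma, which does not need Gaussian noise.

**Lemma 1.** Under Assumption 1, for every $h\in C_c^1(\mathbb R^2)$,
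$$\mathbb E\big[\nabla^\perp h(q_i)^\top r(p_i,q_i;P^o)\big]=0 .$$

*Proof.* The second term of (1) contributes a bounded function of $q_i$ times $e_i$, which has mean zero. For the first, write $\epsilon_i=\rho[\cos\alpha\ \sin\alpha]^\top$. Then
$$\nabla^\perp h(q_i)^\top\epsilon_i=-\frac{\partial}{\partial\alpha}\,h\big(q_i^o+\rho[\cos\alpha\ \sin\alpha]^\top\big). \tag{2}$$
This quantity is bounded. Given $\rho$, the angle $\alpha$ is uniform, so (2) averages to zero. ∎

By conditioning on $\xi$, the lemma also holds in a random scene.

The proof only needs $\tilde p_i$ to be unbiased for some homogeneous coordinate vector of the point. For a rectified stereo rig with baseline $b$, normalized left pixel $(u,v)$ and disparity $d$, one can take $[bu\ \ bv\ \ b\ \ d]^\top$. This avoids the first-order approximation of the triangulation error used in [2].

### B. Closed-Form Solution

Choose $h_1,\dots,h_N\in C_c^1(\mathbb R^2)$ with $N\ge 11$, and set
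$$Z(q)=[\nabla^\perp h_1(q)\ \cdots\ \nabla^\perp h_N(q)]^\top\Pi(q),\qquad 
\hat M=\frac1n\sum_{i=1}^n\tilde p_i^\top\otimes Z(q_i). \tag{3}$$
Thus $\hat M\,{\rm vec}(P)$ is the average of the vectors $g_i(P)=Z(q_i)P\tilde p_i$. Let $M=\mathbb E\hat M$ and $x^o={\rm vec}(P^o)/\|P^o\|_F$. Lemma 1 gives $Mx^o=0$.

Let $\hat x$ minimize $\|\hat Mx\|$ over unit vectors $x\in\mathbb R^{12}$, which takes one SVD. Reshape $\hat x$ as $K[\hat A\ \hat b]$ and recover the pose as in [1]:
$$\hat\alpha=(\det\hat A)^{1/3},\qquad \hat R=\text{the rotation nearest to }\hat A/\hat\alpha,\qquad \hat t=\hat b/\hat\alpha. \tag{4}$$

**Theorem 1.** Let Assumption 1 hold. Put $\kappa=\sup_q\|Z(q)\|_F$, and suppose that the eleventh largest singular value $s_{11}$ of $M$ is positive. Then, for every $n$,
$$\mathbb E\min_\pm\|\hat x\pm x^o\|^2\le\frac{8\kappa^2(B^2+3\tau^2)}{s_{11}^2\,n}.$$
In a random scene the same bound holds with $\mathbb E\|\tilde p\|^2$ in place of $B^2+3\tau^2$. In particular, for fixed stream functions, $(\hat R,\hat t)$ is $\sqrt n$-consistent whenever $s_{11}$ stays bounded away from zero.

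The proof is in Appendix A.

### C. Critical Scenes and the Choice of Stream Functions

In a random scene, define the *residual field* of a $3\times4$ matrix $P$ to be the vector measure
$$w_P(dq)=\mathbb E\big[r(p,q;P);\ q\in dq\big].$$
Lemma 1 says that ${\rm curl}\,w_{P^o}=0$. In other words, the bias at the true camera is a gradient field.

**Assumption 2.** The only matrices $P$ with ${\rm curl}\,w_P=0$ are the multiples of $P^o$.

This replaces the exclusion of the classical critical configurations [21] in [1]. It excludes some further scenes. For example, if the pixel distribution is rotationally symmetric about the principal point, a forward translation changes $w_P$ only by a gradient. Theorem 3(b) will show that this obstructs every estimator. The next result shows that the assumption is generic, and that it holds when an irregular scene fills the frame.

**Proposition 1.** (a) For each pose there is a random scene $Q$, consisting of six points with Gaussian noise, with the following property. Mixing a fraction $\eta$ of $Q$ into any random scene with that pose gives Assumption 2 for all but at most eleven values of $\eta$.

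(b) Suppose that $\epsilon$ is independent of $p^o$, and that $q^o$ has a density that is continuous and positive on a closed rectangle and zero outside it. Suppose that the mean depth $\bar z(x)=\mathbb E[z\mid q^o=x]$ is continuous there and is not a rational function along any of the four sides. Then Assumption 2 holds.

The proof is in Appendix B.

One choice of stream functions serves all scenes satisfying Assumption 2. For $L$ a power of two, let $\mathcal S_L$ be the span of the tensor-product quadratic B-splines with knots in $L^{-1}\mathbb Z$ and support in $[-L,L]^2$. From now on $h_1,\dots,h_N$ are these B-splines, and $L$ is the largest power of two not exceeding $\log n$. Thus $N=O(\log^4n)$.

### D. Constrained Gauss-Newton Iteration

For $\delta\in\mathbb R^6$ write
$$(R,t)\oplus\delta=\big(R\exp(\delta_{1:3}^\wedge),\ t+\delta_{4:6}\big),$$
and let $G(R,t)\in\mathbb R^{12\times6}$ be the derivative of ${\rm vec}(P)$ with respect to $\delta$ at $0$. With $\hat P=K[\hat R\ \hat t]$ and $\lambda=n^{-1/10}$, put
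$$\hat D=\hat MG(\hat R,\hat t),\qquad \hat W=\frac1n\sum_i g_i(\hat P)g_i(\hat P)^\top,\qquad \hat S=(\hat W+\lambda I)^{-1}.$$
The refined pose is $(\hat R,\hat t)\oplus\hat d$, where
$$\hat d=-(\hat D^\top\hat S\hat D)^{-1}\hat D^\top\hat S\hat M\,{\rm vec}(\hat P). \tag{5}$$
If (4) or (5) is undefined, any pose may be returned.

> **Algorithm 1: CurlPnP**
>
> **Input:** noisy matches $(p_i,q_i)_{i=1}^n$ and $K$. **Output:** a pose.
> 1. Accumulate $\hat M$ by (3).
> 2. Compute its last right singular vector $\hat x$.
> 3. Recover $(\hat R,\hat t)$ by (4).
> 4. Accumulate $\hat W$ and take the single step (5).

Each pixel meets at most nine B-splines, so both accumulations take $O(n)$ arithmetic operations. The remaining linear algebra takes $O(N^3)=o(n)$.

To describe the accuracy we need a regularity condition.

**Assumption 3.** The scene is random, and $p^o$ lies in a compact set in front of the camera. Given $\xi$, the vectors $p$ and $q$ have densities $\mu_\xi$ and $\nu_\xi$. On each compact set these are bounded below by a positive constant independent of $\xi$. The quantities $\nu_\xi$, $\mathbb E[\|e\|^4\mid\xi]$ and $\mathbb E[\|\epsilon\|\mid\xi]$ are uniformly bounded.

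Gaussian errors qualify if their point-dependent covariances are bounded above and below.

Identify a pose $(R^o,t^o)\oplus\delta$ with its coordinate $\delta$. Let $w_\delta$ be the density of the residual field of $K[R^o\delta_{1:3}^\wedge\ \ \delta_{4:6}]$. It is the image motion caused by $\delta$, weighted by depth and feature density. Let $f_q$ be the density of $q$, and put
$$\Omega(q)=f_q(q)\,\mathbb E\big[r(p,q;P^o)\,r(p,q;P^o)^\top\mid q\big].$$
Define the $6\times6$ matrix $J$ by
$$\boxed{\ \delta^\top J\delta=\min_{\varphi\in H^1_{\rm loc}(\mathbb R^2)}\int (w_\delta-\nabla\varphi)^\top\Omega^{-1}(w_\delta-\nabla\varphi)\,dq\ } \tag{6}$$
Thus $J$ measures the part of the image motion that is not a gradient. Appendix C shows that (6) is a finite quadratic form.

**Theorem 2.** Under Assumptions 2 and 3, $J$ is positive definite, and the coordinate $\hat\delta^{\rm GN}$ of the output of Algorithm 1 satisfies
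$$\sqrt n\,\hat\delta^{\rm GN}\ \xrightarrow{d}\ \mathcal N(0,J^{-1}).$$

The proof is in Appendix D.

## V. Fundamental Limits

### A. The Information Bound

Algorithm 1 uses only instruments that depend on the pixel and are divergence-free. We now show that no other use of the data does better.

Let $f$ be the true density of $(p,q)$. Fix any open set $U$ in front of the camera that contains the compact set of Assumption 3. Let $\mathcal M_n(\Gamma)$ consist of all random scenes with points in $U$, pose $\|\delta\|\le\Gamma/\sqrt n$, and data density $f'$ satisfying $|f'/f-1|\le\Gamma/\sqrt n$. A loss $\varrho\ge0$ is *subconvex* if its sublevel sets are closed, convex and symmetric.

**Theorem 3.** Let Assumption 3 hold, and let $\hat\delta_n$ be any sequence of estimators.

(a) Under Assumption 2, for every subconvex loss $\varrho$,
$$\lim_{\Gamma\to\infty}\liminf_{n\to\infty}\ \sup_{\mathcal M_n(\Gamma)}\mathbb E\,\varrho\big(\sqrt n(\hat\delta_n-\delta)\big)\ \ge\ \int\varrho\;d\mathcal N(0,J^{-1}).$$
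Algorithm 1 attains equality whenever $\varrho$ is also bounded and continuous.

(b) If $J$ is singular, then for every $a>0$,
$$\lim_{\Gamma\to\infty}\liminf_{n\to\infty}\ \sup_{\mathcal M_n(\Gamma)}\Pr\big(\sqrt n\|\hat\delta_n-\delta\|>a\big)\ge\tfrac12 .$$

The proof is in Appendix E. Its main step, Lemma 3, shows that every square-integrable unbiased equation is a limit of those in Lemma 1. By (6), $J$ is singular exactly when some nonzero camera motion has a curl-free field $w_\delta$.

### B. Isotropy Cannot Be Weakened to Zero Mean

Our model asks more of the image errors than of the map errors. The last theorem shows that zero means on both sides are not enough. Write $c^o=-R^{o\top}t^o$ for the camera center.

**Theorem 4.** Let Assumption 3 hold, and suppose that $q^o$ is not confined to a line. For every $c$ in a neighborhood of $c^o$ there is a rotation $R(c)$ with the following property. The camera $P_c=KR(c)[I\ \ {-c}]$, viewing a bounded scene in front of it with conditionally independent zero-mean map and image errors, produces exactly the same distribution of $(p,q)$. Each conditional density in this second model is at most a constant times one of the original conditional densities.

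The proof is in Appendix F. An estimator has the same distribution under all of these models. Hence no coordinate of the camera center can be estimated consistently under zero-mean noise alone. The theorem applies to every such scene, including those with i.i.d. isotropic Gaussian errors on both sides, and the competing models have no heavier tails. The size of the neighborhood depends on the noise.

## VI. Conclusion

A camera can be localized consistently against a noisy map with no knowledge of any noise level. Isotropic image noise contributes a gradient field to the projection residual, and the information about the pose is exactly the part of the image motion that is not a gradient. An $O(n)$ algorithm extracts all of it. With zero-mean noise alone, the camera position is unidentifiable.

We report no experiments. The spline resolution and the ridge $\lambda$ were chosen for the asymptotic proofs, and tuning them at practical sample sizes remains to be studied.

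## Appendix A: Proof of Theorem 1

Write $Z_i=Z(q_i)$ and $\hat M-M=\Delta=\Delta_1+\Delta_2$, where
$$\Delta_1=\frac1n\sum_i\tilde p_i^{o\top}\otimes(Z_i-\mathbb EZ_i),\qquad \Delta_2=\frac1n\sum_i[e_i^\top\ 0]\otimes Z_i .$$
Independence gives $\mathbb E\|\Delta_1\|_F^2\le B^2\kappa^2/n$. Given all the $\epsilon_i$, an entry $n^{-1}\sum_i[e_i]_a[Z_i]_{jk}$ of $\Delta_2$ has mean zero and variance at most $\tau^2n^{-2}\sum_i[Z_i]_{jk}^2$. The cross term therefore vanishes, and
$$\mathbb E\|\Delta\|_F^2\le\kappa^2(B^2+3\tau^2)/n.$$
In a random scene $\hat M$ is an i.i.d. average, so $\mathbb E\|\Delta\|_F^2\le\kappa^2\mathbb E\|\tilde p\|^2/n$.

Let $\vartheta$ be the angle between $\hat x$ and $x^o$. Since $x^o$ spans the kernel of $M$,
$$s_{11}\sin\vartheta\le\|M\hat x\|\le\|\hat M\hat x\|+\|\Delta\|\le\|\hat Mx^o\|+\|\Delta\|\le2\|\Delta\|.$$
Also $\min_\pm\|\hat x\pm x^o\|^2\le2\sin^2\vartheta$, which proves the bound. The map (4) ignores the sign of $\hat x$ and is smooth near $x^o$, which proves the last claim. ∎

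## Appendix B: Proof of Proposition 1

(a) Take six generic points in front of the camera. Their twelve noise-free projection equations have rank eleven [21], and their images are distinct. Choose twelve smooth, compactly supported stream functions whose fields at these six images form the standard basis of $\mathbb R^{12}$. For the uniform distribution on the six points, $M$ then has a nonzero $11\times11$ minor. It stays nonzero after adding small Gaussian noise, and this defines $Q$.

For the mixture, this minor is a polynomial in $\eta$ of degree at most eleven that is nonzero at $\eta=1$. Wherever it is nonzero, $\ker M$ is spanned by $x^o$, and Assumption 2 follows.

(b) Any $P$ can be written as $AP^o+[0_{3\times3}\ \ b]$. Let $f^o$ be the density of $q^o$, and put
$$w(x)=f^o(x)\big(\bar z(x)\,\Pi(x)A\tilde x+\Pi(x)b\big).$$
We have $\Pi(q)=\Pi(q^o)-[0_{2\times2}\ \ \epsilon]$. By (2), the last term does not contribute to ${\rm curl}\,w_P$. Hence ${\rm curl}\,w_P=({\rm curl}\,w)*k$, where $k$ is the distribution of $\epsilon$.

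Suppose this vanishes. The Fourier transform of $k$ is nonzero near the origin. That of ${\rm curl}\,w$ is analytic, because $w$ has compact support. So ${\rm curl}\,w=0$.

Choose coordinates in which a given side of the rectangle lies on $x_2=0$. Test with $h(x)=\chi(x_1)\omega(x_2/a)$, where $\chi$ is supported inside the side and $\omega(0)=1$, and let $a\to0$. This shows that the tangential component of $w$ vanishes on that side.

Along the side, the tangential components of $\Pi(x)A\tilde x$ and $\Pi(x)b$ are polynomials. Since $\bar z$ is not rational there, both are zero. Hence both vector fields vanish at all four corners. So $b$ is a multiple of $\tilde x$ at each corner, which forces $b=0$. Likewise $A$ has four eigenvectors in general position, so it is a multiple of $I$. ∎

## Appendix C: The Information Matrix

Under Assumption 3, ${\rm Cov}(e\mid\xi)\succeq C^{-1}I$ and $\mathbb E[\|\tilde p\|^2\mid q]\le C$. By (1),
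$$C^{-1}f_q\,\Pi\Pi^\top\preceq\Omega\preceq Cf_q\,\Pi\Pi^\top .$$
In particular $\Omega$ is locally bounded above and below. Also $w_\delta=f_q\,\Pi m$ for a bounded function $m(q)$, so $\int w_\delta^\top\Omega^{-1}w_\delta<\infty$.

Define
$$\psi_h=\nabla^\perp h(q)^\top r(p,q;P^o),\qquad \ell_\delta(h)=\int\nabla^\perp h^\top w_\delta\,dq .$$
Let $\mathcal H$ be the closure in $L^2(f)$ of $\{\psi_h:h\in C_c^1\}$. Its elements have mean zero by Lemma 1.

Give vector fields the norm $\|v\|_\Omega^2=\int v^\top\Omega v$. Then $\mathbb E\psi_h^2=\|\nabla^\perp h\|_\Omega^2$ and $\ell_\delta(h)=\langle\nabla^\perp h,\Omega^{-1}w_\delta\rangle_\Omega$. By the Riesz theorem there is $\psi^*\in\mathcal H^6$ with
$$\mathbb E[\psi_h\,\delta^\top\psi^*]=-\ell_\delta(h)\qquad\text{for all }h,\delta. \tag{7}$$
The norm of $\delta^\top\psi^*$ equals that of the projection of $\Omega^{-1}w_\delta$ onto the closure of the fields $\nabla^\perp h$.

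A field $u$ is orthogonal to all these fields exactly when ${\rm curl}(\Omega u)=0$, that is, when $u=\Omega^{-1}\nabla\varphi$ with $\varphi\in H^1_{\rm loc}$. The norm of a projection is the distance to the orthogonal complement. Hence the minimum in (6) is attained, and
$$J=\mathbb E[\psi^*\psi^{*\top}].$$

## Appendix D: Proof of Theorem 2

If $\delta^\top J\delta=0$, then ${\rm curl}\,w_\delta=0$. By Assumption 2, $[R^o\delta_{1:3}^\wedge\ \ \delta_{4:6}]$ is a multiple of $[R^o\ t^o]$. Since $\delta_{1:3}^\wedge$ is skew-symmetric, $\delta=0$. Thus $J\succ0$.

We use three standard facts about B-splines. The spaces $\mathcal S_L$ are nested. A coarse B-spline has coefficients in $[0,1]$ in any finer basis. Every $h\in C_c^1$ is a $C^1$ limit of elements of $\bigcup_L\mathcal S_L$ with uniformly bounded supports. In particular, the $\psi_h$ with $h\in\bigcup_L\mathcal S_L$ are dense in $\mathcal H$.

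*Step 1: the initial estimate.* Let $M_L$ be the matrix $M$ at level $L$. The kernels of $M_L$ decrease, and by Assumption 2 their intersection is spanned by $x^o$. So some $M_{L_0}$ has rank eleven. For $L\ge L_0$ we have $M_{L_0}=TM_L$ with $\|T\|\le C\sqrt N$, and hence $s_{11}(M_L)\ge C^{-1}N^{-1/2}$. Also $\kappa=O(L^2)$. Theorem 1 gives
$$(R^o,t^o)=(\hat R,\hat t)\oplus d^*,\qquad d^*=\tilde O_p(n^{-1/2}).$$

*Step 2: the ideal weights.* Put
$$g=Z(q)P^o\tilde p,\qquad D=MG(R^o,t^o),\qquad W=\mathbb E[gg^\top],\qquad S=(W+\lambda I)^{-1}.$$
For $a\in\mathbb R^N$ and $h=\sum_j a_jh_j$, we have $a^\top g=\psi_h$ and $a^\top D\delta=\ell_\delta(h)$. By (7),
$$2a^\top D\delta-a^\top(W+\lambda I)a=\delta^\top J\delta-\mathbb E(a^\top g+\delta^\top\psi^*)^2-\lambda\|a\|^2 .$$
The left side is maximized at $a=SD\delta$, with value $\delta^\top D^\top SD\delta$.

Any fixed spline has $\|a\|^2=O(N)$ at level $L$, so $\lambda\|a\|^2\to0$. By density, the maximum tends to $\delta^\top J\delta$. Therefore
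$$D^\top SD\to J,\qquad D^\top Sg\to-\psi^*\quad\text{in }L^2(f). \tag{8}$$

*Step 3: the estimated weights.* Let $\bar g=\hat M\,{\rm vec}(P^o)$. Chebyshev's inequality, $\mathbb E\|p\|^4<\infty$ and Step 1 show that $\bar g$, $\hat D-D$ and $\hat W-W$ are all $\tilde O_p(n^{-1/2})$. Since $\|\hat S-S\|\le\lambda^{-2}\|\hat W-W\|$,
$$\hat D^\top\hat S-D^\top S=\tilde O_p(n^{-3/10}),\qquad \hat J:=\hat D^\top\hat S\hat D\xrightarrow{p}J .$$
Taylor expansion gives $\hat M\,{\rm vec}(\hat P)=\bar g-\hat Dd^*+\tilde O_p(n^{-1})$. Substituting into (5),
$$\hat d-d^*=-\hat J^{-1}D^\top S\bar g+\tilde O_p(n^{-4/5}).$$

The variable $D^\top Sg+\psi^*$ has mean zero, and its variance tends to zero by (8). Its sample average is thus $o_p(n^{-1/2})$. In particular $\hat d=\tilde O_p(n^{-1/2})$, so $\hat\delta^{\rm GN}=\hat d-d^*+\tilde O_p(n^{-1})$. We conclude that
$$\hat\delta^{\rm GN}=\frac1n\sum_{i=1}^nJ^{-1}\psi^*(p_i,q_i)+o_p(n^{-1/2}). \tag{9}$$
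The central limit theorem finishes the proof. ∎

## Appendix E: Proof of Theorem 3

### 1) All unbiased equations

For a distribution $u$ on $\mathbb R^2$ and $F\in C_c^\infty(\mathbb R)$, write
$$[u,F](x)=\big\langle u,\,F(\|\cdot-x\|^2/2)\big\rangle .$$
Only the values of $F$ on $[0,\infty)$ matter. On that half-line, every such $F$ is the derivative of another.

**Lemma 2.** If $[u,F]=0$ on a fixed nonempty open set for all $F$, then $u=0$.

*Proof.* This is the classical argument behind the support theorem for the Radon transform [22]. Writing $q_j$ for the coordinate functions, we have
$$\partial_{x_j}[u,F]=x_j[u,F']-[q_ju,F'].$$
So $q_ju$ satisfies the same hypothesis as $u$. By induction, for $x$ in the open set, the compactly supported distribution $F(\|\cdot-x\|^2/2)\,u$ annihilates all polynomials. It is therefore zero, for every $F$. ∎

A *test density* is a product $\mu(p)\nu(q)$ of two $C_c^\infty$ probability densities, where $\mu$ has mean $y\in U$ and $\nu(q)=F(\|q-x\|^2/2)$ is centered at the image $x$ of $y$ under $P^o$.

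**Lemma 3.** If $\psi\in L^2(f)$ integrates to zero against every test density, then $\psi\in\mathcal H$.

*Proof.* Since $f$ is locally bounded below, $\psi\in L^2_{\rm loc}(\mathbb R^5)$. By linearity the hypothesis extends to all $F\in C_c^\infty(\mathbb R)$. Let $O$ be the image of $U$, which is open.

*The function $\psi$ is affine in $p$.* For $\chi\in C_c^\infty(\mathbb R^3)$, the function $\partial_j\partial_k\chi$ has zero mass and zero first moments. For each $y\in U$ it is therefore a multiple of a difference of two $C_c^\infty$ densities with mean $y$. Lemma 2, applied on $O$, gives $\int\psi\,\partial_j\partial_k\chi\,dp=0$. So all second derivatives of $\psi$ in $p$ vanish. Since $p\mapsto P^o\tilde p$ is an affine bijection, we can write
$$\psi=v(q)^\top r(p,q;P^o)+m(q)\,[P^o\tilde p]_3+m_0(q)$$
with $v,m,m_0\in L^2_{\rm loc}$.

*The functions $m_0$, $m$ and ${\rm div}\,v$ vanish.* Let $y$ have image $x$ and depth $z$. Integrating $\psi$ against $\mu$ gives
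$$z\big(v(q)^\top(x-q)+m(q)\big)+m_0(q).$$
For fixed $x\in O$, the depth varies over an interval. Hence $[m_0,F]=0$ on $O$, and $m_0=0$.

Now test the coefficient of $z$ against $F'$. Since $(q-x)F'(\|q-x\|^2/2)$ is the gradient in $q$ of $F(\|q-x\|^2/2)$, we obtain
$$[m,F']+[{\rm div}\,v,F]=0\quad\text{on }O. \tag{10}$$
The Laplacian of $[u,F]$ is $[u,\Lambda F]$, where $\Lambda F(s)=2sF''(s)+2F'(s)$. Subtract the Laplacian of (10) from (10) applied to $\Lambda F$. Since $(\Lambda F)'-\Lambda(F')=2F''$, this leaves $[m,F'']=0$ on $O$. By Lemma 2, $m=0$. Then (10) and Lemma 2 give ${\rm div}\,v=0$. Thus $\psi=\psi_h$ for some $h\in H^1_{\rm loc}(\mathbb R^2)$.

*Approximation.* Truncating $h$ at the levels $\pm a$ replaces $\psi_h$ by $\psi_h\mathbf 1\{|h|<a\}$, which tends to $\psi_h$ in $L^2(f)$. So we may assume that $h$ is bounded.

Take a smooth compactly supported $\omega$ equal to one on the unit disc, and put $\omega_a(q)=\omega(q/a)$ for $a\ge1$. Then
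$$\psi_{\omega_ah}=\omega_a\psi_h+h\psi_{\omega_a},\qquad |\psi_{\omega_a}|\le C\|\tilde p\|\,\mathbf 1\{\|q\|\ge a\}.$$
Letting $a\to\infty$, we may assume that $h$ has compact support. Mollifying $h$ now gives convergence in $L^2(f)$, because $\Omega$ is locally bounded. ∎

### 2) Local alternatives

Fix $\delta\in\mathbb R^6$ and a finite nonnegative combination $Q$ of test densities, with total mass $|Q|$. For small $\eta\ge0$ we build a random scene with pose $\eta\delta$.

Move each scene point $y$ to the point $y_\eta$ that has the same camera coordinates under the new pose. Its image is unchanged, so we keep $\nu_\xi$. Choose $\gamma\in C_c^\infty(\mathbb R^3;\mathbb R^3)$ with $\int\gamma=0$ and $\int p\,\gamma(p)^\top dp=I$. Replace $\mu_\xi$ by $\mu_\xi+\gamma^\top(y_\eta-y)$. By Assumption 3, this is a density with mean $y_\eta$ for all small $\eta$.

Give this scene weight $1-\eta|Q|$. Add $\eta Q$, with each of its map densities translated by the corresponding $y_\eta-y$. All points remain in $U$ for small $\eta$.

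We have $\|\gamma\|\le C\mu_\xi$, and $f$ is locally bounded below. Hence the resulting density satisfies, uniformly in $(p,q)$,
$$f_\eta/f=1+\eta(\zeta_\delta+b_Q)+O(\eta^2),\qquad b_Q=Q/f-|Q|, \tag{11}$$
where $\zeta_\delta$ is linear in $\delta$ and both $\zeta_\delta$ and $b_Q$ are bounded. The scores $\zeta_\delta+b_Q$ form a convex cone. At $\eta=n^{-1/2}$, any finitely many of these paths lie in $\mathcal M_n(\Gamma)$ for some $\Gamma$ and all large $n$.

Differentiating Lemma 1 along a path gives $\mathbb E[\psi_h(\zeta_\delta+b_Q)]=-\ell_\delta(h)$. So every $b_Q$ is orthogonal to $\mathcal H$, and by (7) the projection of $\zeta_\delta$ onto $\mathcal H$ is $\delta^\top\psi^*$.

Let $\mathcal B$ be the closed span of the $b_Q$. For $\psi$ of mean zero, $\mathbb E[\psi b_Q]=\int\psi Q$. Lemma 3 therefore shows that the mean-zero subspace of $L^2(f)$ is $\mathcal H\oplus\mathcal B$. In particular,
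$$\zeta_\delta-\delta^\top\psi^*\in\mathcal B. \tag{12}$$

### 3) Proof of (a)

Along these paths $M_{L_0}$ keeps rank eleven for small $\eta$, so the pose is a function of the data distribution. Its derivative along a path is
$$\delta=\mathbb E[J^{-1}\psi^*(\zeta_\delta+b_Q)].$$
By (12), the components of $J^{-1}\psi^*$ lie in the closed span of the scores.

We apply [20, Theorem 25.21], which states the following. Suppose that the scores of a family of paths, differentiable in quadratic mean, form a convex cone. Suppose that a parameter has derivative $\mathbb E[\phi\cdot\text{score}]$ along each path, with $\phi$ in their closed span. For any estimator and subconvex loss, take the lower limit of the maximal $\sqrt n$-scaled risk over a finite set of paths at $\eta=n^{-1/2}$. The supremum of this limit over finite sets is at least the risk of $\mathcal N(0,\mathbb E\phi\phi^\top)$. Taking $\phi=J^{-1}\psi^*$ gives the inequality.

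For equality, take any sequence in $\mathcal M_n(\Gamma)$, with poses $\delta_n$ and expectations $\mathbb E_n$. The likelihood ratios of the whole sample have second moments at most $e^{\Gamma^2}$, so (9) remains valid along this sequence.

Lemma 1 gives $\mathbb E_n\psi_h=-\ell_{\delta_n}(h)+O(1/n)$. Also $|\mathbb E_n\psi|\le\Gamma n^{-1/2}\|\psi\|_{L^2(f)}$ for all $\psi\in\mathcal H$. Approximating $\psi^*$ by functions $\psi_h$ and using (7) yields
$$\mathbb E_n\psi^*=J\delta_n+o(n^{-1/2}).$$
By the Lindeberg theorem, $\sqrt n(\hat\delta^{\rm GN}-\delta_n)$ converges to $\mathcal N(0,J^{-1})$ along every such sequence. This gives equality for bounded continuous losses.

### 4) Proof of (b)

Choose $\delta$ with $J\delta=0$ and $\|\delta\|=3a$. By (12), $\zeta_\delta\in\mathcal B$. Given $\varepsilon>0$, there are therefore $Q_+$ and $Q_-$ with
$$\|\zeta_\delta+b_{Q_+}-b_{Q_-}\|_{L^2(f)}<\varepsilon.$$
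Take the paths $(\delta,Q_+)$ and $(0,Q_-)$ at $\eta=n^{-1/2}$. By (11), their squared Hellinger distance is at most $(\varepsilon^2+o(1))/n$. The two sample distributions are thus within $C\varepsilon+o(1)$ in total variation.

Their poses are $3a/\sqrt n$ apart, so no estimate is within $a/\sqrt n$ of both. One of the two error probabilities is at least $\frac12-C\varepsilon-o(1)$. Let $\varepsilon\to0$. ∎

## Appendix F: Proof of Theorem 4

*Step 1: the rotation.* Put $T=\mathbb E[\tilde p\tilde q^\top]=\mathbb E[\tilde p^o\tilde q^{o\top}]$. The matrix $P^oT=\mathbb E[z\tilde q^o\tilde q^{o\top}]$ is symmetric and positive definite. For $c$ near $c^o$, the polar decomposition gives a rotation $R(c)$ for which $R(c)[I\ \ {-c}]TK^{-\top}$ is symmetric positive definite. It is continuous in $c$, and $R(c^o)=R^o$. Consequently $P_cT$ is symmetric.

Call a product $\mu\otimes\nu$ of nonzero nonnegative measures *admissible* if $P_c\int\tilde p\,d\mu$ is a positive multiple of $\int\tilde q\,d\nu$. After normalization, it describes one point in front of $P_c$ observed with independent zero-mean errors. Note that $P_c\int\tilde p\tilde q^\top d(\mu\otimes\nu)$ is then symmetric. We must write $\mathbb E[\mu_\xi\otimes\nu_\xi]$ as a mixture of admissible products.

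*Step 2: two finite-dimensional families.* Take four $C_c^\infty$ densities on $\mathbb R^3$ whose means span a tetrahedron containing the compact scene set in its interior. For $X\in\mathbb R^4$, let $\alpha[X]$ be their unique linear combination with $\int\tilde p\,\alpha[X]=X$. Define $\beta[Y]$ for $Y\in\mathbb R^3$ in the same way, using a triangle around the image of that set.

By Assumption 3 we can fix $\eta\in(0,\frac12)$ such that, for all $\xi$,
$$2\eta\,\alpha[\tilde p^o]\le\mu_\xi,\qquad 2\eta\,\beta[\tilde q^o]\le\nu_\xi .$$
Barycentric coordinates are bounded away from zero on the scene and its image. Hence
$$0\le\alpha[X]\le\mu_\xi,\qquad 0\le\beta[Y]\le\nu_\xi \tag{13}$$
whenever $X$ is close enough to $\eta\tilde p^o$ and $Y$ to $\eta\tilde q^o$, uniformly in $\xi$.

*Step 3: splitting each point.* Let $q'$ be the image of $p^o$ under $P_c$. Define $Y$, then $p'$, then $X$ by
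$$Y=\tilde q^o-(1-\eta)\tilde q',\qquad P_c\tilde p'=zY/\eta,\qquad X=\tilde p^o-(1-\eta)\tilde p' .$$
As $c\to c^o$, we have $Y\to\eta\tilde q^o$, $p'\to p^o$ and $X\to\eta\tilde p^o$, uniformly in $\xi$. So (13) applies. Now write
$$\mu_\xi\otimes\nu_\xi=\mu_\xi\otimes(\nu_\xi-\beta[Y])+(\mu_\xi-\alpha[X])\otimes\beta[Y]+\alpha[X]\otimes\beta[Y]. \tag{14}$$
The factors of the first product have moments $\tilde p^o$ and $(1-\eta)\tilde q'$. Those of the second have moments $(1-\eta)\tilde p'$ and $Y$. Both products are admissible.

*Step 4: the remainder.* By bilinearity, the average of the last term in (14) depends only on $T_c=\mathbb E[XY^\top]$. This matrix tends to $T_*=\eta^2T$ as $c\to c^o$.

Integrate $P_c\tilde p\tilde q^\top$ against (14) and average over $\xi$. The left side and the first two terms give symmetric matrices, so $\Sigma_c=P_cT_c$ is symmetric. It is close to $\Sigma_*=P^oT_*\succ0$, and hence positive definite.

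The $4\times4$ matrix $[T_*\ \ \tilde c^o]$ is invertible, because $P^oT_*$ is invertible and $P^o\tilde c^o=0$. Define
$$H=\Sigma_c^{1/2}\Sigma_*^{-1/2},\qquad A=[T_cH^{-\top}\ \ \tilde c]\,[T_*\ \ \tilde c^o]^{-1}.$$
Both tend to the identity as $c\to c^o$, and $AT_*H^\top=T_c$. Since $H\Sigma_*H^\top=\Sigma_c$,
$$P_cA[T_*\ \ \tilde c^o]=[\Sigma_cH^{-\top}\ \ 0]=[H\Sigma_*\ \ 0]=HP^o[T_*\ \ \tilde c^o],$$
so $P_cA=HP^o$. From $AT_*H^\top=T_c$ we obtain
$$\mathbb E\big[\alpha[X]\otimes\beta[Y]\big]=\mathbb E\big[\alpha[\eta A\tilde p^o]\otimes\beta[\eta H\tilde q^o]\big].$$
Each product on the right is nonnegative by (13). It is admissible because $P_cA\tilde p^o=zH\tilde q^o$.

We have written the data distribution as a mixture of admissible products. All new scene points are close to old ones. Every factor is dominated by $\mu_\xi$ or $\nu_\xi$ and has mass bounded away from zero, which gives the last claim. ∎
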